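# The Minimax Rate of Federated Learning with Heterogeneous Quantization and Gradient Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—The convergence theorem of Shen and Chen for federated learning with client-dependent quantizers gives an $O(1/T)$ error whose coefficient grows with every quantization level. We determine the best possible error under their function class, in which the local losses are smooth and only their weighted average is strongly convex. The error has three terms. The first decays exponentially, at a speed set by a weak fourth-power norm of the quantization levels. The second is the statistical $1/T$ term, which does not involve quantization. The third decays as $1/T^2$ and couples quantization with gradient noise through a weak $2/3$-power quasi-norm. We give an algorithm, NestHQ, that attains this error, and a lower bound that holds for all randomized algorithms. The two round complexities agree up to a factor $O(\log\kappa)$ for a bounded number of client types, and up to $\kappa^{o(1)}$ in general, where $\kappa$ is the condition number.**

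## I. INTRODUCTION

Clients in federated learning quantize their uploads, and different devices do so with different precision. Shen and Chen [1] studied this setting with aggregation weights $p_i$, quantization levels $q_i$, smooth local losses and a $\mu$-strongly convex average. Their main theorem states that, for $t$ beyond some $t_0$,

$$\mathbb E\|x_t-x^*\|^2\le \frac{t_0}{t}\,\mathbb E\|x_{t_0}-x^*\|^2+\frac{n\sigma^2\sum_i p_i^2(1+q_i)}{\mu^2t},\tag{1}$$

where $\sigma^2$ bounds the second moment of the stochastic gradients.

Sharper results are known for a common level $q$. With convex local losses and exact gradients, ADIANA [2], [3] needs $\tilde O((q+(1+q/\sqrt n)\sqrt\kappa)\log\frac1\epsilon)$ rounds, which is optimal among linear-span methods [4]. NEOLITHIC [5] removes $q$ from the statistical term and has the optimization term $\tilde O((1+q)\sqrt\kappa\log\frac1\epsilon)$. Quantization-free leading terms for convex problems also appear in [6], [7]. For nonconvex local losses, which [1] allows, the best bound we know is that of OLGA [8]. With exact gradients and no similarity between clients, it is $O((q+(\sqrt q+qn^{-1/4})\sqrt\kappa)\log\frac1\epsilon)$. Related questions have been studied for unequal communication speeds [9] and for finite sums with nonconvex components [10]–[12]. None of these works determines how unequal precision, gradient noise and conditioning interact.

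This paper gives nearly matching upper and lower bounds for arbitrary weights, quantization levels and noise levels. NestHQ keeps the weights fixed and gives each client two time scales. One controls how often the client refreshes the reference vector against which it quantizes. The other controls how often it samples at a new point. The optimal choices of the two scales follow different power laws, and we prove that both laws are necessary.

## II. THE NESTHQ ALGORITHM

We describe the protocol, two communication routines, and then the algorithm. The constants $L,\mu,q_i,\sigma_i,R$ are defined in Section III and are known to all parties. Put $\kappa=L/\mu$.

### A. Preliminaries

The goal is to find the minimizer $x^*\in\mathbb R^d$ of
$$f(x)=\sum_{i=1}^n p_if_i(x),\qquad p_i>0,\quad \sum_ip_i=1,$$
starting from $x_0$. In each round the server broadcasts an arbitrary message. Client $i$ then draws at most one stochastic gradient of $f_i$, at a point of its choice, and uploads $Q_i(v)$ for one vector $v$ of its choice. It sees the output of its own quantizer. Memory, computation and shared randomness are unrestricted. The server produces the final output.

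### B. Quantization

Client $i$ and the server share a *base reference* $\bar h_i$, initially $0$, and a *working reference* $h_i$. In both routines below, the client first averages $N$ stochastic gradients at a point $z$ to obtain $\hat g_i$. Each routine takes $2N$ rounds, and clients run it in parallel.

- **Refresh$(z,N)$.** Start from $h=\bar h_i$. Repeat $N$ times: upload $Q_i(\hat g_i-h)$ and add $1/(1+q_i)$ times this message to $h$. Return $h$.
- **Estimate$(z,N)$.** Upload $N$ independent quantizations of $\hat g_i-h_i$. Return $h_i$ plus their average.

Reference vectors come from DIANA [2], and repeated quantization of a residual is used in [5].

### C. Algorithm Description

A *plan* consists of an integer $B\ge1$, integers $1=t_0<\dots<t_J\le\sqrt\kappa$ each dividing the next, and two levels $a(i)\le r(i)$ in $\{0,\dots,J\}$ for each client. We call $a(i)$ the sampling level and $r(i)$ the reference level. We require

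$$q_i\le Bt_{r(i)},\qquad \sum_{i:\,r(i)=j}p_i^2\le t_j^{-4},\qquad \sum_{i:\,a(i)=j}p_i\le t_j^{-2}.\tag{2}$$

Let $t_{J+1}=t_*$ be the least multiple of $t_J$ that is at least $400\cdot4^J\sqrt\kappa$. Then $t_*\le401\cdot4^J\sqrt\kappa$. Set

$$b=2B\lceil4\ln t_*\rceil,\qquad \lambda_j=\frac{8L\cdot16^j}{t_j^2},\qquad \eta_j=\frac1{16\lambda_j},\qquad f_{(j)}=\sum_{a(i)=j}p_if_i.$$

Write $\mathrm{Est}_j(z)$ for the sum of $p_i\cdot\mathrm{Estimate}(z,bt_j)$ over the clients with $a(i)=j$. It is $0$ if there are none.

**Algorithm 1: Block$(j,c,\phi)$.** The inputs are a level $j$, a center $c$, and a convex quadratic $\phi$ known to the server. The outputs are a point $x$, a slope $G$, and a finitely supported probability measure $\omega$.

1. Each client with $r(i)=j$ sets $h_i\leftarrow\mathrm{Refresh}(c,bt_j)$.
2. Set $g=\mathrm{Est}_j(c)$ and $\phi'=\phi+\langle g,\cdot-c\rangle+\frac{\lambda_j}2\|\cdot-c\|^2$.
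3. If $j=0$, let $x=\arg\min\phi'$, let $G'=0$, and let $\omega$ be the point mass at $x$. If $j\ge1$, put $N=t_j/t_{j-1}$ and $x^0=z^0=c$, and for $k=1,\dots,N$ compute
$$c^k=\tfrac{k-1}{k+1}x^{k-1}+\tfrac2{k+1}z^{k-1},\qquad (x^k,G^k,\omega^k)=\mathrm{Block}(j-1,c^k,\phi'),\qquad z^k=z^{k-1}-\tfrac{k\eta_{j-1}}2G^k.$$
With $w_k=\frac{2k}{N(N+1)}$, set $x=x^N$, $G'=\sum_kw_kG^k$ and $\omega=\sum_kw_k\omega^k$.
4. Draw $Y\sim\omega$ and set $g'=\mathrm{Est}_j(Y)$.
5. Return $x$, $\;G=G'+g'-g-\lambda_j\int(y-c)\,d\omega(y)$, and $\omega$.

An *epoch* started at $x$ runs Block$(J+1,x,0)$ and obtains a point $x^+$. It ends by setting $\bar h_i\leftarrow\mathrm{Refresh}(x^+,bt_*)$ for all $i$. There are $t_*/t_j$ blocks of level $j$, so an epoch takes at most $6(J+2)bt_*$ rounds. NestHQ is a sequence of epochs, with the plans given in Section IV-C.

The design draws on accelerated proximal methods [13], gradient sliding [14], [15] and nested variance reduction [16]. Step 4 removes the bias caused by holding $g$ fixed throughout a block.

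## III. CONVERGENCE ANALYSIS

We use the following assumptions.

**Assumption 1** *Every $\nabla f_i$ is $L$-Lipschitz.*

**Assumption 2** *The average $f$ is $\mu$-strongly convex.*

**Assumption 3** *For all $v$, $\mathbb EQ_i(v)=v$ and $\mathbb E\|Q_i(v)-v\|^2\le q_i\|v\|^2$.*

**Assumption 4** *The stochastic gradients of $f_i$ are unbiased and have variance at most $\sigma_i^2$. Every call to a gradient oracle or a quantizer uses fresh independent randomness.*

Assumptions 1 and 2 are those of [1], so the $f_i$ may be nonconvex. Assumption 3 is the mean-square condition of [1, Remark 2]. Assumption 4 relaxes the second-moment bound of [1] to a variance bound. It also adds the customary independence, which [1] does not state. The initial condition is measured by any $R$ with

$$\|x_0-x^*\|^2+L^{-2}\sum_ip_i^2\|\nabla f_i(x^*)\|^2\le R^2.\tag{3}$$

Three quantities summarize the clients:

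$$S=\sum_ip_i^2\sigma_i^2,\qquad W=\max_{\theta>0}\ \theta\Big(\sum_{q_i\ge\theta}p_i^2\Big)^{1/4},\qquad V=\max_{\theta>0}\ \theta\Big(\sum_{p_iq_i\sigma_i^2\ge\theta}p_i\Big)^{3/2}.$$

By Markov's inequality, $W\le(\sum_ip_i^2q_i^4)^{1/4}$ and $V\le(\sum_ip_i(p_iq_i\sigma_i^2)^{2/3})^{3/2}$. Define

$$\tau=q_{\max}+(1+W)\sqrt\kappa,\qquad \mathcal E(T)=\min\Big\{R^2,\ R^2e^{-T/\tau}+\frac S{\mu^2T}+\frac{\sqrt\kappa\,V}{\mu^2T^2}\Big\}.$$

Let $M$ be the number of client types, that is, of distinct triples $(p_i,q_i,\sigma_i)$. Put
$$m=\min\Big\{M,\sqrt{\log_2\kappa},\sqrt{\log_2(1/p_{\min})}\Big\}.$$

**Theorem 1** *There is an absolute constant $C$ such that the following holds with $\Lambda=C^{1+m}\log(2\kappa)$. Under Assumptions 1–4 and (3), for every $T\ge1$, NestHQ uses at most $T$ rounds and returns $\hat x$ with*
$$\mathbb E\|\hat x-x^*\|^2\le8\,\mathcal E(T/\Lambda).$$

**Remark 1** In contrast to (1), the initial error decays exponentially and the $q_i$ appear in $\mathcal E$ only outside the $1/T$ term. For large $T$ the factor $\Lambda$ is unnecessary: a one-level version satisfies $\limsup_T T\,\mathbb E\|\hat x-x^*\|^2=O(S/\mu^2)$, as shown in Section IV-C.

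**Remark 2** Take $p_i=1/n$ and $\sigma_i=\sigma$. Suppose $k$ clients have level $q$ and the others do not quantize. Then
$$\tau=q+\Big(1+\frac{qk^{1/4}}{\sqrt n}\Big)\sqrt\kappa,\qquad V=\frac{q\sigma^2}{n}\Big(\frac kn\Big)^{3/2},\qquad \Lambda=O(\log2\kappa).$$
For $k=1$ and $q=\sqrt n$, we get $\tau=O(\sqrt n+\sqrt\kappa)$, whereas the bound of [8] contains $n^{1/4}\sqrt\kappa$. There is a gain even for identical clients. With $k=n$ and $q=n^{1/4}$, we get $\tau=O(n^{1/4}+\sqrt\kappa)$, whereas the bound of [8] contains $n^{1/8}\sqrt\kappa$.

The next theorem shows that none of the three terms of $\mathcal E$ can be improved.

**Theorem 2** *There is an absolute constant $c>0$ with the following property. Fix $(p_i,q_i,\sigma_i)_{i\le n}$, $L$, $\mu$, $R$ and $T\ge1$, with $\max_ip_i\le1/2$ and $\kappa\ge7$. There is a dimension $d$ such that every randomized $T$-round algorithm has*
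$$\mathbb E\|\hat x-x^*\|^2\ge c\,\mathcal E(56T)$$
*on some instance in $\mathbb R^d$ satisfying Assumptions 1–4 and (3).*

**Remark 3** Under these hypotheses, let $\epsilon/R^2$ be below a small absolute constant. The minimax number of rounds needed for mean squared error $\epsilon$ then lies between $\Omega(T_\epsilon)$ and $O(\Lambda T_\epsilon)$, where
$$\boxed{\,T_\epsilon=\big(q_{\max}+(1+W)\sqrt\kappa\big)\log\frac{R^2}\epsilon+\frac S{\mu^2\epsilon}+\frac{\kappa^{1/4}\sqrt V}{\mu\sqrt\epsilon}\,.}$$

**Remark 4** Unlike the lower bounds of [4], [5], Theorem 2 imposes no span or zero-respecting condition. Like them, it is a worst case over the quantizers allowed by Assumption 3, and a particular quantizer may permit faster convergence.

## IV. PROOF OF THE UPPER BOUND

Write $\|X\|_2=(\mathbb E\|X\|^2)^{1/2}$. Every iterate has a finite second moment, because the gradients grow at most linearly.

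### A. One Block

**Lemma 1** *If $N\ge bt_{r(i)}$, the output $h$ of Refresh$(z,N)$ satisfies*
$$\|h-\nabla f_i(z)\|_2\le t_*^{-2}\|\nabla f_i(z)-\bar h_i\|_2+2\sigma_i/\sqrt N.\tag{4}$$
*Also, $\mathrm{Est}_j(z)$ is conditionally unbiased for $\nabla f_{(j)}(z)$, with mean squared error at most*
$$\sum_{a(i)=j}\frac{p_i^2}{bt_j}\Big(\sigma_i^2+q_i\|\nabla f_i(z)-h_i\|_2^2+\frac{q_i\sigma_i^2}{bt_j}\Big).\tag{5}$$

*Proof:* Assumption 3 gives $\mathbb E\|v-Q_i(v)/(1+q_i)\|^2\le(1-\frac1{1+q_i})\|v\|^2$. Since $1+q_i\le2Bt_{r(i)}$, the $N$ repetitions multiply $\|\hat g_i-h\|_2^2$ by at most $e^{-b/(2B)}\le t_*^{-4}$. Combining this with $\|\hat g_i-\nabla f_i(z)\|_2\le\sigma_i/\sqrt N$ gives (4). For (5), add the variances of the mutually orthogonal sampling and quantization errors. ∎

Consider a call Block$(j,c,\phi)$ and abbreviate $\lambda=\lambda_j$. Define
$$F=\phi+\sum_{a(i)\le j}p_if_i,\qquad F'=\phi'+\sum_{a(i)<j}p_if_i,\qquad \Delta=F-F'.$$
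Thus $F'$ plays the role of $F$ for the sub-blocks. By (2), $\nabla f_{(j)}$ is $K$-Lipschitz with $K=L/t_j^2\le\lambda/8$. Hence
$$\Delta=f_{(j)}-\langle g,\cdot-c\rangle-\tfrac\lambda2\|\cdot-c\|^2$$
is concave. At the top level $F=f$, so $F$ and $F'$ are convex in every call.

Let $\mathrm{lin}_yF(u)=F(y)+\langle\nabla F(y),u-y\rangle$, and put
$$\xi=g-\nabla f_{(j)}(c),\qquad \zeta=g'-\int\nabla f_{(j)}\,d\omega.$$
We attach to the block a random affine function, defined recursively by
$$\ell=\ell'+\int\mathrm{lin}_y\Delta\,d\omega(y)+\langle\zeta,\cdot-c\rangle.$$
Here $\ell'=\sum_kw_k\ell^k$ averages the functions attached to the sub-blocks. For $j=0$, $\ell'$ is the constant $F'(x)=\mathrm{lin}_xF'$.

By induction, $\ell$ has slope $G$. The vector $\zeta$ has mean zero given everything before Step 4. A second induction therefore shows that $\ell-\int\mathrm{lin}_yF\,d\omega$ has mean zero given the history at the start of the block. By convexity,
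$$\mathbb E\,\ell(u)\le\mathbb EF(u)\quad\text{for every }u\text{ determined before the block.}\tag{6}$$

Define the *gap* of the block as
$$\Gamma=F(x)-\min_u\Big\{\ell(u)+\frac{\|u-c\|^2}{2\eta_j}\Big\}.$$

**Lemma 2** *Let $\Gamma^k$ be the gaps of the sub-blocks. Then*
$$\mathbb E\Gamma\le\sum_{k=1}^N\frac{k+1}2w_k\,\mathbb E\Gamma^k+\frac{\|\xi\|_2^2+\|\zeta\|_2^2}\lambda-\frac\lambda8\,\mathbb E\!\int\|y-c\|^2d\omega(y),\tag{7}$$
*where the sum is empty for $j=0$.*

*Proof:* Put $\Gamma'=F'(x)-\min_u\{\ell'(u)+2\lambda\|u-c\|^2\}$. We bound $\mathbb E\Gamma'$ by the sum in (7), and then compare $\Gamma$ with $\Gamma'$.

For $j=0$ we have $\Gamma'=0$. For $j\ge1$ we use Nesterov's estimate sequences [17]. Let $\eta=\eta_{j-1}$, $\alpha_k=k\eta/2$ and $A_k=k(k+1)\eta/4$, so that $\alpha_k^2\le\eta A_k$. The function $\frac12\|u-c\|^2+\sum_{l\le k}\alpha_l\ell^l(u)$ is minimized at $z^k$. Call its minimum $\psi_k$, with $\psi_0=0$. Then
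$$\psi_k=\psi_{k-1}+\min_u\big\{\tfrac12\|u-z^{k-1}\|^2+\alpha_k\ell^k(u)\big\}.$$
Substitute $u'=(A_{k-1}x^{k-1}+\alpha_ku)/A_k$. We have
$$\alpha_k\ell^k(u)=A_k\ell^k(u')-A_{k-1}\ell^k(x^{k-1}),\qquad \|u-z^{k-1}\|^2\ge\frac{A_k}\eta\|u'-c^k\|^2.$$
Therefore
$$\psi_k\ge\psi_{k-1}+A_k\big(F'(x^k)-\Gamma^k\big)-A_{k-1}\ell^k(x^{k-1}).$$
Taking expectations, applying (6) and summing gives
$$\mathbb E\big[F'(x)-\psi_N/A_N\big]\le\sum_k\frac{A_k}{A_N}\,\mathbb E\Gamma^k.$$
Now $A_k/A_N=\frac{k+1}2w_k$. Also $A_N\ge N^2\eta/4=1/(4\lambda)$, which implies $\Gamma'\le F'(x)-\psi_N/A_N$. This proves the first bound.

For the comparison, subtract the constant $f_{(j)}(c)$ from $f_{(j)}$, which does not change $\Gamma$. Smoothness gives
$$\Delta(x)\le-\tfrac{\lambda-K}2\|x-c\|^2-\langle\xi,x-c\rangle\le\tfrac4{7\lambda}\|\xi\|^2.$$
With $v=u-c$, it also gives
$$\begin{aligned}\mathrm{lin}_y\Delta(u)&\ge\tfrac{\lambda-3K}2\|y-c\|^2-(\lambda+K)\|y-c\|\,\|v\|-\langle\xi,v\rangle\\&\ge\tfrac\lambda8\|y-c\|^2-3\lambda\|v\|^2-\langle\xi,v\rangle.\end{aligned}$$
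Finally, $\langle\zeta-\xi,v\rangle\ge-3\lambda\|v\|^2-(\|\zeta\|^2+\|\xi\|^2)/(6\lambda)$. Since $1/(2\eta_j)=8\lambda$, these inequalities yield, pathwise,
$$\Gamma\le\Gamma'+\frac{\|\xi\|^2+\|\zeta\|^2}\lambda-\frac\lambda8\int\|y-c\|^2d\omega.\qquad∎$$

### B. One Epoch

At the start of an epoch, with current point $x$, put
$$D=\|x-x^*\|_2,\qquad \varepsilon_i=\|\bar h_i-\nabla f_i(x^*)\|_2,\qquad \Psi=D^2+L^{-2}\sum_ip_i^2\varepsilon_i^2.$$
A superscript $+$ denotes the values after the epoch. Initially $\Psi\le R^2$.

**Lemma 3** *For every plan,*
$$\Psi^+\le\frac\Psi8+\frac{1100\cdot4^J\nu}{\mu^2\sqrt\kappa},\qquad\text{where}\quad \nu=\frac1b\sum_ip_i^2\sigma_i^2\Big(1+\frac{q_i}{Bt_{a(i)}}\Big).$$

*Proof:* Index the level-0 blocks of the epoch by $s$. Let $y_s$ be the point returned by block $s$, and let $c_j(s)$ be the center of the level-$j$ block containing it. Put $d_j(s)=\mathbb E\|y_s-c_j(s)\|^2$. In any block, $\omega$ assigns deterministic weights to the indices $s$ inside it. We write $\langle\cdot\rangle$ for the average with these weights.

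*Step 1: the variances.* Let $a(i)=j$, $r=r(i)$, and $z\in\{c_j(s),y_s\}$. The working reference $h_i$ was computed at $c_r(s)$. We have
$$\|z-c_r(s)\|_2\le\sqrt{d_j}+\sqrt{d_r},\qquad \|c_r(s)-x^*\|_2\le\sqrt{d_r}+\sqrt{d_{J+1}}+D.$$
Hence (4) gives
$$\|\nabla f_i(z)-h_i\|_2\le L\sqrt{d_j}+2L\sqrt{d_r}+\frac{L\sqrt{d_{J+1}}+LD+\varepsilon_i}{t_*^2}+\frac{2\sigma_i}{\sqrt{bt_j}}.$$
Square this sum of six terms and insert it in (5), using $b\ge48B$ and $q_i\le Bt_r$. Both calls to $\mathrm{Est}_j$ in a level-$j$ block then have mean squared error at most $\langle U_j\rangle/t_j$, where
$$U_j=\sum_{a(i)=j}p_i^2\left[\frac{\sigma_i^2}b\Big(1+\frac{q_i}{Bt_j}\Big)+\frac{t_{r(i)}}4\Big(L^2d_j+4L^2d_{r(i)}+\frac{L^2d_{J+1}+L^2D^2+\varepsilon_i^2}{t_*^4}\Big)\right].$$
Drawing $Y$ contributes a further variance of at most $K^2\langle d_j\rangle$ to $\zeta$. Thus
$$\|\xi\|_2^2+\|\zeta\|_2^2\le2\langle U_j\rangle/t_j+L^2t_j^{-4}\langle d_j\rangle.\tag{8}$$

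Regard $U_j$ as an affine expression in $d_j,\dots,d_{J+1}$ with nonnegative coefficients, and note that $U_{J+1}=0$. By (2), for $k\le J$ the coefficient of $d_k$ in $\sum_jU_j$ is at most
$$L^2\Big(\tfrac14\sum_{l\ge k}t_l^{-3}+t_k^{-3}\Big)\le2L^2t_k^{-3}.$$
The bound $2L^2t_k^{-3}$ also holds for $k=J+1$. The constant term of $\sum_jU_j$ is at most $\nu+L^2t_*^{-3}\Psi$.

*Step 2: cancellation level by level.* Let $X_j\ge0$ be $U_0+\dots+U_j$ with the terms in $d_0,\dots,d_j$ deleted, and let $X_{-1}=0$. We claim that every level-$j$ block satisfies
$$\mathbb E\Gamma\le\frac{t_j}{4L}\langle X_j\rangle.\tag{9}$$
By induction, and because $\frac{k+1}2\le N$, the sum in (7) is at most $\frac{t_j}{4L}\langle X_{j-1}\rangle$. Step 1 gives $X_{j-1}+U_j\le X_j+2L^2t_j^{-3}d_j$. Using (7), (8) and $\lambda_j\ge8L/t_j^2$, we obtain
$$\mathbb E\Gamma\le\frac{t_j}{4L}\langle X_j\rangle+\frac L{t_j^2}\Big(\frac12+\frac18-1\Big)\langle d_j\rangle.$$
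The last term is nonpositive, which proves (9).

*Step 3: contraction.* At level $J+1$, take $u=x^*$ in the definition of $\Gamma$ and apply (6) and (9):
$$\frac\mu2(D^+)^2\le\mathbb Ef(x^+)-f(x^*)\le\frac{D^2}{2\eta_{J+1}}+\frac{t_*}{4L}\big(\nu+L^2t_*^{-3}\Psi\big).$$
The choice of $t_*$ gives $\eta_{J+1}\ge64/\mu$, and hence
$$(D^+)^2\le\frac\Psi{60}+\frac{201\cdot4^J\nu}{\mu^2\sqrt\kappa}.$$
Applying (4) to the final refresh gives
$$(\varepsilon_i^+)^2\le4L^2(D^+)^2+3t_*^{-4}\varepsilon_i^2+12\sigma_i^2/b.$$
Therefore $\Psi^+\le5(D^+)^2+3t_*^{-4}\Psi+12\nu/L^2$, and the lemma follows. ∎

### C. Choosing the Plans

*Proof of Theorem 1:* Put $\rho=2^{\lceil m\rceil+1}$ and $B_0=\rho\lceil\tau/\sqrt\kappa\rceil$. We construct a plan for each integer $B\ge B_0$.

*Reference scales.* Let $T_i\in\{1,\rho,\rho^2,\dots\}$ be the least value with $q_i\le BT_i$. If $T_i>1$, then $T_i<\rho q_i/B\le q_i\sqrt\kappa/\tau$. Since $W\ge q_i\sqrt{p_i}$, this implies
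$$q_i>WT_i,\qquad T_i\le\min\{\sqrt\kappa,\ p_i^{-1/2}\}.$$
For $t>1$, the definition of $W$ now gives $\sum_{T_i=t}p_i^2\le t^{-4}$. For $t=1$ this is trivial.

*Sampling scales.* Put $v_i=p_iq_i\sigma_i^2$. Let $T_i'$ be the largest power of $\rho$ with $T_i'\le T_i$ and $v_i\ge V(T_i')^3$. Take $T_i'=1$ if there is no such power or if $V=0$. The definition of $V$ gives $\sum_{T_i'=t}p_i\le t^{-2}$.

Let $t_0<\dots<t_J$ be the distinct values among $1$, the $T_i$ and the $T_i'$. Define the levels by $t_{r(i)}=T_i$ and $t_{a(i)}=T_i'$. Then (2) holds. We have both $J\le2M$ and $J\le\log_\rho\min\{\sqrt\kappa,p_{\min}^{-1/2}\}$, so $J\le2m$.

*The noise.* If $T_i'=T_i$, then $q_i/(BT_i')\le1$. Otherwise $v_i\le V(\rho T_i')^3$. For each value $t$, it follows that
$$\sum_{T_i'=t<T_i}\frac{p_iv_i}t\le\rho^3Vt^2\sum_{T_i'=t}p_i\le\rho^3V.$$
Hence $b\nu\le2S+(J+1)\rho^3V/B$. For an absolute constant $C_1$, an epoch therefore takes at most $\Lambda_1B\sqrt\kappa$ rounds, where $\Lambda_1=C_1^{1+m}\log(2\kappa)$, and satisfies
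$$\Psi^+\le\frac\Psi8+\Phi(B),\qquad \Phi(B)=\frac{C_1^{1+m}}{\mu^2\sqrt\kappa}\Big(\frac SB+\frac V{B^2}\Big).$$

*The schedule.* Let $k_0=\lfloor T/(2\Lambda_1B_0\sqrt\kappa)\rfloor$. Note that $B_0\sqrt\kappa\le2\rho\tau$. If $k_0=0$ or $\mathcal E(T/\Lambda)=R^2$, return $x_0$, which satisfies the theorem once $C$ is large enough.

Otherwise, run $k_0$ epochs with $B=B_0$. Then run one epoch with each of $B=2B_0,4B_0,\dots,2^lB_0$, where $l\ge0$ is the largest integer with $2^{l+1}-2\le k_0$. This uses at most $T$ rounds, and the last value of $B$ satisfies $B\sqrt\kappa\ge T/(16\Lambda_1)$.

Since $\Phi(B/2)\le4\Phi(B)$, induction shows that $\Psi\le8^{-k}R^2+2\Phi(B)$ after $k$ epochs, where $B$ is the most recent value. Substituting $k\ge k_0$ and the last value of $B$ proves the theorem for a sufficiently large $C$. ∎

To justify Remark 1, take $B\ge\max\{1,q_{\max}\}$, so that $J=0$ is a valid plan. An epoch then takes $O(b\sqrt\kappa)$ rounds, and $\nu\le2S/b$. Double $B$ after every epoch. The same induction gives error $O(S/(\mu^2T))$ plus a term that decays as $T^{-3}$.

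## V. PROOF OF THE LOWER BOUND

Notation in each subsection is local, $x_0=0$, and $c$ denotes positive absolute constants. Each bound holds on average over a random instance, and hence for some fixed instance.

The *erasure quantizer* with parameter $\theta\ge1$ returns $\theta v$ with probability $1/\theta$ and $0$ otherwise. It satisfies Assumption 3 whenever $\theta\le1+q_i$. Quantizers that we do not specify are the identity.

### A. Two-Point Instances

**Lemma 4** *The worst-case error is at least $cR^2e^{-T/q_{\max}}$, and also at least $c\min\{R^2,S/(\mu^2T)\}$.*

*Proof:* These are standard two-point arguments. Let $d=1$, let $\pi$ be a probability vector, and put $f_i(x)=\frac\mu2(x\mp\Delta\pi_i/p_i)^2$ with a common random sign. Then $x^*=\pm\Delta$, and the left side of (3) is at most $3\Delta^2$.

For the first bound, take $\Delta^2=R^2/3$ and concentrate $\pi$ on a client with level $q_{\max}$. Give this client erasure parameter $1+q_{\max}$. With probability at least $e^{-T/q_{\max}}$ all its uploads are erased, and then the average error is at least $\Delta^2$.

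For the second bound, use Gaussian gradient noise and take
$$\pi_i=p_i^2\sigma_i^2/S,\qquad \Delta^2=\min\{R^2/3,\ S/(4\mu^2T)\}.$$
The Kullback–Leibler divergence between the two transcripts is at most $2T\mu^2\Delta^2/S\le1/2$. By Pinsker's inequality, the average error is at least $\Delta^2/2$. ∎

### B. The Exponential Term

We use a quadratic on a tree. Its adjacency operator has norm of the order of the Euclidean norm of the edge weights, as in Kesten's computation [18]. The extension to arbitrary algorithms follows the rotation-invariance idea of [19]. A replicated spectral construction serves a similar purpose in [20].

**Lemma 5** *The worst-case error is at least $cR^2e^{-56T/\tau}$, even with exact gradients.*

*Proof:* *Step 1: the instance.* Let $G_1,\dots,G_k$ be disjoint nonempty groups of clients, with weights $P_a=\sum_{i\in G_a}p_i$ summing to at most $1/2$. Let $G_0$ contain the remaining clients, so $P_0\ge1/2$. Clients in $G_1,\dots,G_k$ have erasure parameter $\theta$. We assume that either $\theta=1$ or these groups are singletons. Put
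$$\gamma=\Big(\sum_{a\ge1}P_a^2\Big)^{1/2}\le\frac12,\qquad \beta_0=1,\qquad \beta_a=\frac{P_a}\gamma\ \ (a\ge1),\qquad \alpha=\frac{\gamma(L-\mu)}2.$$

Build a rooted tree of depth $D$. Each non-leaf vertex of even depth has $k$ children, joined to it by *branching edges* labeled $1,\dots,k$. Each non-leaf vertex of odd depth has one child, joined by an edge labeled $0$. The edges labeled $a$ form a matching, so their adjacency matrix $A_a$ has norm at most 1.

Write $\sum_a\beta_aA_a=\Pi+\Pi^\top$, where $\Pi$ maps each vertex to the $\beta$-weighted sum of its children. The columns of $\Pi$ are orthonormal, except for the zero columns at the leaves. Thus $\|\Pi\|\le1$. Let $u_0$ be the indicator of the root and $u_l=\Pi^lu_0$. For $l\le D$, $u_l$ is a unit vector supported at depth $l$.

For $i\in G_a$, define
$$H_i=(\mu+2\alpha)I-\frac{\alpha\beta_a}{P_a}A_a,\qquad f_i(x)=\tfrac12x^\top H_ix-\chi\langle u_0,x\rangle.$$
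Since $\beta_a/P_a\le1/\gamma$ and $2\le1/\gamma$, we have $\|H_i\|\le L$. Moreover,
$$H=\sum_ip_iH_i=\mu I+\alpha(2I-\Pi-\Pi^\top)\succeq\mu I.$$
Choose the scalar $\chi$ so that $\|x^*\|^2=R^2/5$. Then (3) holds, because $\nabla f_i(x^*)=(H_i-H)x^*$.

Solving the three-term recurrence shows that $x^*$ is proportional to $\sum_l\sinh((D+1-l)\vartheta)\,u_l$, where $\cosh\vartheta=1+\mu/(2\alpha)$. In particular $\vartheta\le\sqrt{\mu/\alpha}$. As $D\to\infty$, the fraction of $\|x^*\|^2$ at depths at least $l$ tends to $e^{-2l\vartheta}$.

*Step 2: reached vertices.* Initially only the root is reached. Each round has two halves. In the first half, for every $a\ge1$ such that some upload from $G_a$ is not erased, we add the children of reached vertices along edges labeled $a$. In the second half we do the same for label $0$.

Along any fixed path from the root, a round crosses at most one branching edge, and does so with probability at most $1/\theta$. Let $K=\lfloor2T/\theta\rfloor+1$. By Markov's inequality, each vertex of depth at least $2K-1$ is unreached after $T$ rounds with probability at least $1/2$. Let $x^*_{\rm un}$ be the restriction of $x^*$ to the unreached vertices. If $\alpha\ge\mu$ and $D$ is large, then
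$$\mathbb E\|x^*_{\rm un}\|^2\ge cR^2\exp\Big(-\frac{8T}{\theta\sqrt{\alpha/\mu}}\Big).\tag{10}$$

*Step 3: arbitrary algorithms.* Let the tree have $N$ vertices. Replace $x$ by a matrix $X\in\mathbb R^{N\times\nu}$, and let the local gradients be $H_iX-\chi u_0e_1^\top$. The minimizer becomes $X^*=x^*e_1^\top$. Present this instance in $\mathbb R^d$, with $d=N\nu$, through a Haar-random isometry $U:\mathbb R^d\to\mathbb R^{N\times\nu}$. All assumptions are preserved.

Fix the erasures and the algorithm's randomness. An erased upload does not depend on its input, so a client's oracle calls can be postponed until its next unerased upload. The run can therefore be reproduced sequentially. In each round, the unerased clients outside $G_0$ make their pending calls in the first half, and the clients of $G_0$ make theirs in the second half. Whenever client $i$ makes a call, $H_i$ preserves the space of vectors supported on the reached set, as updated for that half-round.

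Each call applies $U$, then the gradient map, then $U^{-1}$. At the end we also apply $U$ to the output $\hat x$. Reveal $U$ only as needed, and let $Z$ be the subspace of matrices on which $U^{-1}$ is known. Conditionally on what has been revealed, $U$ is a uniformly random isometry from $(U^{-1}Z)^\perp$ onto $Z^\perp$.

Consequently, an application of $U$ in a new direction can be simulated by normalizing the projection of a fresh Gaussian matrix onto $Z^\perp$. This enlarges $Z$ by the span of that Gaussian matrix. An application of $U^{-1}$ enlarges $Z$ by the span of its argument.

Draw in advance the at most $nT+1$ Gaussian matrices that are needed. Let $e$ be the projection of $e_1$ onto the orthogonal complement of all their rows. Then $e$ is independent of the erasures, and
$$\mathbb E\|e\|^2\ge1-(nT+1)N/\nu.$$
Every Gaussian matrix annihilates $e$, and
$$(H_iX-\chi u_0e_1^\top)e=H_i(Xe)-\chi\|e\|^2u_0.$$
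By induction, $Xe$ is supported on the reached set for every $X\in Z$. Applying this to $X=U\hat x$ gives
$$\|U\hat x-X^*\|_F\ge\|(U\hat x)e-X^*e\|\ge\|e\|^2\|x^*_{\rm un}\|.$$
For large $\nu$, the bound (10), with a smaller $c$, therefore holds for the error of every algorithm.

*Step 4: the groups.* Any set of clients can be split into at most three parts of weight at most $1/2$. To see this, start from singletons and merge two parts whenever their union has weight at most $1/2$. Four parts cannot remain, since they would have total weight above 1.

First split the set of all clients, and let $G_1$ be a part of weight at least $1/3$. Take $k=1$ and $\theta=1$. Since $\kappa\ge7$, we have $\alpha\ge\mu$ and $\sqrt{\alpha/\mu}\ge\sqrt\kappa/3$.

Next, if $W>0$, let $\theta_0$ attain the maximum defining $W$, and split $\{i:q_i\ge\theta_0\}$. Choose a part carrying at least a third of $\sum_{q_i\ge\theta_0}p_i^2$. Use its members as singleton groups, with $\theta=1+\theta_0$. Then $\theta_0\sqrt{\alpha/\mu}\ge W\sqrt\kappa/3$. If $\alpha\ge\mu$, then (10) applies. Otherwise $W\sqrt\kappa/3\le q_{\max}$, and we use Lemma 4 instead.

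Together with Lemma 4, these choices give the bound $cR^2e^{-8T/\tau'}$, where
$$\tau'=\max\{q_{\max},\ \sqrt\kappa/3,\ W\sqrt\kappa/3\}\ge\tau/7.\qquad∎$$

### C. The Mixed Term

We use a chain whose next direction is revealed by the oracle only rarely [21], [22], placed in a random subspace [23]. Progress now requires two successive events: a client must see the direction, and a later upload of that client must survive.

**Lemma 6** *If $T\ge\tau$, the worst-case error is at least $c\min\{R^2,\sqrt\kappa V/(\mu^2T^2)\}$.*

*Proof:* Assume $V>0$ and let $\theta$ attain the maximum defining $V$. Put $I=\{i:p_iq_i\sigma_i^2\ge\theta\}$ and $P=\sum_{i\in I}p_i$, so that $V=\theta P^{3/2}$.

If $P\kappa<128$, then $\sqrt\kappa V\le12P\theta\le12q_{\max}S\le12TS$, and Lemma 4 suffices. Otherwise set
$$N=\Big\lfloor\sqrt{P\kappa/128}\Big\rfloor,\qquad k=\frac TN,\qquad \alpha=\frac{PL}8,\qquad G^2=\min\Big\{\frac{P\theta}{256k^2},\ \mu^2NR^2\Big\}.$$
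Since $T\ge\sqrt\kappa$, we have $k\ge1$. For $i\in I$ we also have $T\ge W\sqrt\kappa\ge q_i\sqrt{p_i\kappa}$, which gives $p_iq_i\le Pk$. Hence
$$p_i(1+q_i)\le2Pk\qquad(i\in I).\tag{11}$$

*Step 1: the functions.* Let $v_1,\dots,v_{2N}$ be a uniformly random orthonormal family in $\mathbb R^d$. Define $\psi$ by $\psi(0)=0$ and $\psi'(t)=\min\{G,\alpha\max\{t,0\}\}$. With $\varrho(x)=\sqrt{1+\|x\|^2}$ and a small $\delta>0$, let
$$\phi(x)=-\frac G2\langle v_1,x\rangle+\sum_{j=1}^{2N-1}\psi\big(\langle v_j-v_{j+1},x\rangle-\delta\varrho(x)\big).$$
We call the $j$th summand *link $j$*. Set $f_i=\mu\|x\|^2+\phi/P$ for $i\in I$, and $f_i=\mu\|x\|^2$ otherwise. Then $f=\mu\|x\|^2+\phi$.

Since $\|\nabla\varrho\|\le1$ and $\|\nabla^2\varrho\|\le1$, the second derivative of $\phi$ along any unit-speed line lies almost everywhere in
$$\big[-2NG\delta,\ \alpha(2+\delta\sqrt{2N})^2+2NG\delta\big].$$
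Because $2\mu+L/2<L$, Assumptions 1 and 2 hold for all small $\delta$, independently of $d$.

For $\delta=0$, the minimizer $\sum_jx_jv_j$ is characterized by
$$2\mu x_j=F_{j-1}-F_j,\qquad F_0=G/2,\qquad F_{2N}=0,\qquad F_j=\psi'(x_j-x_{j+1})\ \ (0<j<2N).$$
A positive multiple of $\cosh((2N+\frac12-j)\vartheta)$, with $\cosh\vartheta=1+\mu/\alpha$, solves these equations. For this solution $F_j=\alpha(x_j-x_{j+1})\in[0,G/2]$ when $0<j<2N$. The $x_j$ have mean $G/(8\mu N)$, and their range is at most $NG/\alpha\le G/(16\mu N)$. Therefore
$$\frac G{16\mu N}\le x_j\le\frac{3G}{16\mu N}.\tag{12}$$
By strong convexity, the minimizer for $\delta>0$ converges to this one as $\delta\to0$, uniformly in $d$ and in the $v_j$.

At the minimizer, $\nabla f_i(x^*)$ equals $2\mu(1-1/P)x^*$ for $i\in I$, and $2\mu x^*$ otherwise. The left side of (3) is thus at most $(1+8/\kappa^2)\|x^*\|^2$. By (12) and the choice of $G$, this is at most $R^2$ for small $\delta$.

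*Step 2: the oracles.* Let $j(x)$ be the largest $j$ with $|\langle v_j,x\rangle|>\delta\varrho(x)/2$, or $1$ if there is none. All links beyond $j(x)$ have zero gradient at $x$. For $i\in I$, put
$$\pi_i=\frac{p_i(1+q_i)}{64Pk^2}.$$
By (11), $\pi_i\le1/32$. The oracle of client $i$ returns $\nabla f_i(x)$ with the contribution of link $j(x)$, if that link exists, multiplied by $\xi/\pi_i$. Here $\xi$ is a fresh Bernoulli$(\pi_i)$ coin, and we call $\xi=1$ a *hit*. The oracle is unbiased, and its variance is at most
$$\frac{4G^2}{P^2\pi_i}\le\frac\theta{p_iq_i}\le\sigma_i^2.$$
Client $i\in I$ has erasure parameter $1+q_i$. The other clients have exact gradients and no hits. All coins are drawn in every round, whether or not they are used.

*Step 3: the speed of information.* Give every party a counter, initially 1. In each round, a client first raises its counter to the server's value if that is larger, and then adds 1 if it has a hit. The server then raises its counter to the largest counter among the clients with unerased uploads. The counters depend only on the coins.

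If the server's counter exceeds $N$ after $T$ rounds, then tracing its increases backwards produces a sequence of *segments*, with at least $N$ hits in total and ending by round $T$. A segment consists of one or more hits of a single client at increasing times, followed by an unerased upload of that client at or after the last hit. Each segment begins strictly after the previous one ends, so all the coins involved are distinct.

Give a possible sequence with $h$ hits and final time $t$ the weight $8^he^{-t/k}$ times its probability. We have $\sum_{s\ge1}e^{-s/k}\le k$ and $\sum_{s\ge0}e^{-s/k}\le2k$. Also $8\pi_ik\le1/4$ by (11). The total weight of the choices for one segment is therefore at most
$$\sum_{i\in I}\frac{2k}{1+q_i}\sum_{h\ge1}(8\pi_ik)^h\le\sum_{i\in I}\frac{32k^2\pi_i}{1+q_i}=\frac12.$$
All nonempty sequences together have weight at most 1. By the union bound, the server's counter exceeds $N$ with probability at most $8^{-N}e^{T/k}=(e/8)^N<0.35$.

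*Step 4: the error.* Consider a modified run. When a client queries $x$ while its counter equals $l$, before any hit of that round is added, the oracle computes $j(x)$ using only $v_1,\dots,v_l$ and discards all later links. In this run, the view of a party with counter $l$ is a function of the coins, the algorithm's randomness and $v_1,\dots,v_l$.

For a query or output $x$ of such a party and any $j>l$, Chebyshev's inequality gives
$$\Pr\big(|\langle v_j,x\rangle|>\delta\|x\|/2\big)\le\frac4{\delta^2(d-2N)}.$$
For large $d$, with probability at least $0.9$ none of these at most $2N(nT+1)$ events occurs. In that case the modified run coincides with the real one.

Thus, with probability at least $1/2$, the output satisfies $|\langle v_j,\hat x\rangle|\le\delta\|\hat x\|/2$ for all $j>N$. If $\|\hat x\|>2\|x^*\|$, the squared error is at least $\|x^*\|^2$. Otherwise these $N$ coordinates of $\hat x$ are at most $\delta\|x^*\|$ in absolute value. In both cases, (12) shows that for small $\delta$ the squared error is at least $cG^2/(\mu^2N)$. Finally,
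$$\frac{G^2}{\mu^2N}=\min\Big\{\frac{P\theta N}{256\mu^2T^2},\ R^2\Big\},\qquad P\theta N\ge c\sqrt\kappa\,V.\qquad∎$$

*Proof of Theorem 2:* If $T<\tau$, Lemma 5 gives error at least $cR^2$. If $T\ge\tau$, use the instance from Lemmas 4–6 with the largest bound. That bound is at least one third of the sum of the three. ∎

## VI. CONCLUSION

We replaced the bound (1) by a three-term error rate and proved that each term is necessary for all randomized algorithms. Unequal quantization affects the speed of convergence through $q_{\max}$ and $W$. It affects the noise through a $1/T^2$ term governed by $V$, and it leaves the order of the statistical term unchanged. In particular, attaining that term does not require reweighting the clients, which would in general move the minimizer.

The upper and lower bounds still differ by the factor $\Lambda$ in the number of rounds. This factor is logarithmic for a bounded number of client types and at most $e^{O(\sqrt{\log 2\kappa})}$ in general. We do not know whether it can be removed.
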